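# Diverging Generalization Error of Wide Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a wide ReLU residual network on $\mathbb S^{d-1}$ can be from kernel regression with the residual neural tangent kernel (RNTK) while its own kernel stays uniformly close to the RNTK. We fix the sample size and let two inputs at distance $\delta$ carry different labels. We first show that, from widths slightly above $\delta^{-2}$, gradient flow fits the data and the kernel converges uniformly in time and space. We then show that $i)$ the excess risk of the trained network is nevertheless of order $\delta^{-2}$ up to a critical width, which we determine with its exact constant, whereas the risk of RNTK regression is bounded; $ii)$ for uniform inputs and Gaussian noise, the expected excess risk of the overfitted network tends to infinity with the width $m$. It is at least $m^{1/2-o(1)}$ on the circle and at least $c\log m$ on $\mathbb S^2$.

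## 1 Introduction

Residual networks [8] are a basic architecture of deep learning, and much of their statistical theory goes through the neural tangent kernel [11]. The kernel of this architecture, the RNTK, was computed in [10], and its spectrum was found in [3].

Lai, Yu, Tian and Lin [13] turned this kernel into a theory of generalization. Suppose that the width $m$ exceeds a polynomial in the sample size, the norm of the labels and $\lambda_0^{-1}$, where $\lambda_0$ is the least eigenvalue of the kernel matrix. They proved that the residual network kernel (RNK) then stays within $O(m^{-1/12}\sqrt{\log m})$ of the RNTK at all inputs and times [13, Proposition 3.2]. They deduced that the two excess risks are close with high probability [13, Theorem 3.1], and hence that overfitted networks generalize poorly [13, Theorem 4.2].

One would like to strengthen this in two ways. The risks might agree as soon as the kernel converges at the stated rate. The *expected* risk of the network might also converge to that of RNTK regression, so that overfitting would cost the network no more than it costs the kernel.

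We show that both strengthenings are false. Section 2 shows that RNTK regression is bounded on every design of a given size. Section 3 proves uniform convergence of the RNK on data containing a close pair. Section 4 identifies the function that the network learns from such data and derives the lower bounds.

### 1.1 Contributions

• *The risk can diverge while the RNK converges uniformly.* Let $\|x_n-x_1\|=\delta$ and
$$m_c=\frac{\pi^2(y_n-y_1)^2}{a^2L^2(1+a^2)^{L-1}}\;\delta^{-4},$$
where $L$ is the depth and $a$ is the scale of the residual branches. For $\delta^{-2}(\log m)^{C}\le m\le(1-c)m_c$, the trained network is an explicit function multiplied by a factor of order $1/\delta$. Its risk is therefore of order $\delta^{-2}$. This leading term vanishes exactly at $m_c$.

• *The expected risk diverges with the width.* In the regression model of [13] on the whole sphere, for every $n\ge2$, all moments of order $p\ge(d-1)/2$ of the overfitted network's risk tend to infinity as $m\to\infty$. The risk of RNTK regression has finite moments of every order.

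### 1.2 Related works

One line of work gives sufficient widths. The results of [13] were extended to other domains and to depth-dependent scalings in [17], and [18] obtains minimax rates for deep ReLU networks at polynomial width. A fourth power of $\lambda_0^{-1}$, or of the inverse separation, appears in sufficient conditions for fast decay of the training loss [6, 19]. For smooth models, [4] gives tight conditions under which linearization is valid. None of these results describes the predictions of a ReLU network that interpolates below the sufficient width.

A second line gives lower bounds on the risk. Interpolation with ReLU tangent kernels is inconsistent in fixed dimension [7], and gradient descent on shallow networks can be inconsistent because it fails to fit the data [9]. Closest in spirit is Joshi, Vardi and Srebro [12]. They show that uneven spacing gives the univariate two-layer interpolant of *minimum weight norm* an infinite expected squared risk. We study gradient flow on a deep network in the lazy regime, whose infinite-width limit has finite expected risk.

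Our static count of changed activations follows [1, 13]. The attraction of ReLU kinks to sample points was described for shallow univariate networks in [16]. The new step is to count, to leading order, the neurons of a deep network that can ever separate a close pair.

### 1.3 Preliminaries

Fix $d,L,n\ge2$, $a\in(0,1)$ and a continuous function $f_*$ on $\mathbb S^{d-1}$. The excess risk is $\mathcal E(f)=\|f-f_*\|_{L^2}^2$ under the uniform probability measure. The data $X=(x_i)_{i\le n}$ and $y=(y_i)_{i\le n}$ are deterministic, except in Theorem 4.2. There the inputs are independent and uniform, and
$$y_i=f_*(x_i)+\xi_i, \tag{1}$$
with independent centered Gaussian noise of fixed positive variance.

**Notation.** Constants $c,C$ and implied constants depend only on $d,L,n,a,f_*$ and on $\Lambda$ in Assumption 1. We write $\Xi\prec\Upsilon$ or $\Xi=O_\prec(\Upsilon)$ for $\|\Xi\|\le C(\log m)^C\Upsilon$. Vectors, including parameter vectors, carry the Euclidean norm, and linear maps carry the operator norm. A term $o(1)$ is bounded by a deterministic sequence tending to zero as $m\to\infty$, uniformly in the data and in time. A subscript $Q$ restricts a vector to the index set $Q$. Finally, $\sigma(t)=t_+=\max(t,0)$.

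## 2 Residual neural tangent kernel

We use the network of [13]. One copy is given by
$$\alpha^0=\frac{Ax}{\sqrt m},\qquad g^l=W^l\alpha^{l-1},\qquad \alpha^l=\alpha^{l-1}+\frac{\sqrt2\,a}{m}V^l\sigma(g^l)\quad(1\le l\le L),$$
with output $v^T\alpha^L$. Initially, the entries of $A\in\mathbb R^{m\times d}$, $W^l,V^l\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$ are independent standard Gaussians. The network is $f_\theta=(f^{(1)}-f^{(2)})/\sqrt2$, where the two copies start from the same weights, so that $f_{\theta_0}=0$. The trained parameter $\theta$ consists of the matrices $W^l,V^l$ of both copies.

Let $\kappa_0(u)=1-\arccos(u)/\pi$, $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$ and $q_l=(1+a^2)^l$. Define functions of $u=x^Tx'$ by $K_0=u$, $B_{L+1}=1$ and
$$K_l=K_{l-1}+a^2q_{l-1}\kappa_1\Big(\frac{K_{l-1}}{q_{l-1}}\Big),\qquad P_l=\kappa_0\Big(\frac{K_{l-1}}{q_{l-1}}\Big),\qquad B_l=(1+a^2P_l)B_{l+1}.$$
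The RNTK $r$, without the normalizing constant of [13], and a companion function $r_1$ are
$$r=\sum_{l=1}^LB_{l+1}\big(a^2P_lK_{l-1}+K_l-K_{l-1}\big),\qquad r_1=\sum_{l=1}^LB_{l+1}\big(a^2P_lK'_{l-1}+K'_l-K'_{l-1}\big).$$
RNTK regression is $f_t^{NTK}(x)=r(x,X)r(X,X)^{-1}(I-e^{-r(X,X)t/n})y$, and $\lambda_0=\lambda_{\min}(r(X,X))$. Close inputs make $\lambda_0$ small, but they do not make this predictor large.

**Lemma 2.1.** *For all distinct inputs, $\lambda_0\asymp\min_{i\ne j}\|x_i-x_j\|$ and $\sup_{t,x}|f_t^{NTK}(x)|\le C\|y\|$.*

We consider the following data and widths. Here $\Lambda\ge1$ is arbitrary and fixed, and $C_0$ is a sufficiently large constant.

**Assumption 1.** *We have $\|x_i\pm x_j\|\ge1/\Lambda$ for $i<j<n$, $|y_i|\le\Lambda$ for all $i$, and $y_n-y_1\ge1/\Lambda$. With $\delta=\|x_n-x_1\|$,*
$$\delta^{-2}(\log m)^{C_0}\le m\le\Lambda\delta^{-4}.$$

Let $e$ be the unit tangent vector at $x_1$ that points towards $x_n$, and let $X'=(x_i)_{i<n}$. Put $\phi_i=r(\cdot,x_i)$ for $i<n$, and
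$$\phi_n(x)=r_1(x^Tx_1)\,x^Te,\qquad \phi_X=\phi_n-r(\cdot,X')r(X',X')^{-1}\phi_n(X').$$

**Lemma 2.2.** *Under Assumption 1, $\|\sum_it_i\phi_i\|_{L^2}\asymp\|t\|$ for all $t\in\mathbb R^n$. In particular, $\|\phi_X\|_{L^2}\asymp1$.*

Both lemmas are proved in Appendix C.

## 3 Uniform convergence in the presence of a close pair

Let $u_i=f_\theta(x_i)-y_i$ and $\mathcal L=\frac1{2n}\sum_iu_i^2$. A preactivation can remain at zero for an interval of time, so we define the flow as in [5].

A *gate* at $(\theta,x)$ is a diagonal matrix $D$ indexed by the neurons, with entries in $[0,1]$, such that $D_{jj}=\mathbf 1\{g_j(x)>0\}$ whenever $g_j(x)\ne0$. Let $\partial f_\theta(x)$ be the convex hull of the vectors that backpropagation returns when a gate replaces $\sigma'$. A *gradient flow* is a locally absolutely continuous curve from $\theta_0$ such that, for almost every $t$,
$$\dot\theta_t=-\frac1n\sum_iu_iJ_i,\qquad J_i\in\partial f_{\theta_t}(x_i).$$
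This includes the solutions for every convention $\sigma'(0)\in[0,1]$. We write $f_t^m=f_{\theta_t}$. The RNK $r_t^m(x,x')$ is any inner product of an element of $\partial f_{\theta_t}(x)$ with an element of $\partial f_{\theta_t}(x')$.

Since $\dot g_j=0$ almost everywhere on $\{g_j=0\}$, the chain rule holds with every gate. Hence, for almost every $t$,
$$\dot f^m_t(x)=\langle J,\dot\theta_t\rangle\ \text{ for all }J\in\partial f_{\theta_t}(x),\qquad \dot{\mathcal L}=-\|\dot\theta_t\|^2. \tag{2}$$
The right side of the inclusion is upper semicontinuous with compact convex values, so solutions exist locally [2]. By (2) they extend to all times.

**Proposition 3.1.** *Under Assumption 1, the following holds with probability $1-O(1/m)$. Every gradient flow has length $O(1/\delta)$, converges to a network $f_\infty^m$ that interpolates the data, and satisfies*
$$\sup_{t\ge0}\ \sup_{x,x'\in\mathbb S^{d-1}}|r_t^m(x,x')-r(x,x')|\prec(m\delta^2)^{-1/3}.$$

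For $m\ge\delta^{-3}$ the bound is $O_\prec(m^{-1/9})$, which is stronger than the conclusion of [13, Proposition 3.2]. The proof is in Appendix A.

## 4 Generalization error of wide residual networks

### 4.1 Residual networks below the critical width have diverging risk

Define
$$c_*=\frac{aL(1+a^2)^{(L-1)/2}}{\pi},\qquad \Delta=\big(y_n-y_1-c_*\sqrt m\,\delta^2\big)_+ .$$
Thus $\Delta>0$ exactly when $m<m_c$.

**Theorem 4.1 (The critical width).** *Suppose that Assumption 1 holds, and fix $\epsilon\in(0,1)$. With probability at least $1-\epsilon-o(1)$, every gradient flow satisfies*
$$\sup_x\big|\delta f_\infty^m(x)-\mathcal A\,\phi_X(x)\big|=o(1)$$
*for a number $\mathcal A$ with $c\epsilon\Delta-o(1)\le\mathcal A\le C\Delta+o(1)$. Consequently,*
$$c\epsilon^2\Delta^2-o(1)\le\delta^2\,\mathcal E(f_\infty^m)\le C\Delta^2+o(1).$$
*If $n=2$, then $\mathcal A=\Delta/(2La^2q_{L-1})+o(1)$ with probability $1-o(1)$.*

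At $m=\lfloor m_c/2\rfloor$, for example, the RNK is within $O_\prec(m^{-1/6})$ of the RNTK forever, and both methods fit the data. Yet their risks are of order $\sqrt m$ and $O(1)$. No improvement of [13, Theorem 3.1] can therefore cover these widths.

Informally, the RNTK fits a close pair with the neurons whose kink lies between the two inputs. There are about $m\delta$ of them, and training pushes them out of the gap. Once they have left, they have supplied $c_*\sqrt m\delta^2$ of the label difference. The remainder $\Delta$ must come from a function of slope $\Delta/\delta$ that extends over the whole sphere. The neurons involved are too few to affect the RNK in the supremum norm. The proof is in Appendix B.

### 4.2 The expected risk of overfitted residual networks diverges with the width

**Theorem 4.2 (Divergence of the expected risk).** *In model (1), fix $n\ge2$ and any measurable choice of gradient flow. For all large $m$,*
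$$\mathbb E\Big[\liminf_{t\to\infty}\mathcal E(f_t^m)^p\Big]\ge
\begin{cases}c_p\log m,&p=(d-1)/2,\\ c_p\big(m/(\log m)^{C_0}\big)^{p-(d-1)/2},&p>(d-1)/2.\end{cases}$$
*The expectation is over the data and the initialization. In contrast, $\mathbb E\sup_t\mathcal E(f_t^{NTK})^p<\infty$ for every $p>0$.*

The case $p=1$ covers the circle and $\mathbb S^2$, which is the domain of the synthetic experiment in [13]. On these domains, convergence in probability in [13, Theorem 3.1] cannot be upgraded to convergence in expectation. The proof is in Appendix C.

## 5 Conclusion and discussion

Uniform convergence of the RNK at the rate of [13] does not by itself control the risk of an interpolating residual network. A single close pair makes that risk diverge up to an explicit width, and such pairs are frequent enough in low dimension to make the expected risk diverge.

The sample size is fixed throughout, and the divergence in Theorem 4.2 comes from rare samples. We do not determine the risk on typical samples when $n$ and $m$ grow together. Just above $m_c$ we prove only that the risk is $o(\delta^{-2})$, and its exact order there remains open.

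## A Proof of Proposition 3.1

**Further notations.** Put $s=1/(\delta\sqrt m)$. Assumption 1 gives
$$m^{-1/2}\le\delta\lesssim m^{-1/4}\lesssim s\le(\log m)^{-C_0/2}.$$
The exponents hidden in $\prec$ will not depend on $C_0$. We take $C_0$ so large that each of the finitely many terms $O_\prec(s^c)$ below is $o(1)$. Throughout, $m$ is large.

Stack the $2Lm$ preactivations into one vector $g$. The terms $v^TAx$ of the two copies cancel, so
$$g=Ux+M\sigma(g),\qquad f_\theta=w^T\sigma(g).$$
Within each copy, $U^l=W^lA/\sqrt m$, $w^l=\pm aV^{lT}v/m$, and $M^{lk}=\sqrt2aW^lV^k/m$ for $k<l$. The other blocks of $M$ vanish, and the sign is that of the copy.

Let $p_\theta(x)=(x,\sigma(g(x))/\sqrt m)$. For an arbitrary vector $p=(x,z)$, define
$$E_\theta(p)\dot\theta=\dot Ux+\sqrt m\,\dot Mz,\qquad \langle\Phi_\theta(\gamma,p),\dot\theta\rangle=\sqrt m\,\dot w^Tz+\gamma^TE_\theta(p)\dot\theta,$$
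where dots denote derivatives in the direction $\dot\theta$. Both objects are linear in $p$. The $W^l$ and $V^l$ blocks of $\Phi_\theta(\gamma,p)$ are
$$\gamma^l\alpha^{l-1}(p)^T\qquad\text{and}\qquad \frac a{\sqrt m}h^lz^{lT}, \tag{3}$$
where
$$\alpha^l(p)=\frac1{\sqrt m}\Big(Ax+\sqrt2a\sum_{k\le l}V^kz^k\Big),\qquad h^l=\pm v+\sqrt2\sum_{k>l}W^{kT}\gamma^k.$$
The elements of $\partial f_\theta(x)$ are the vectors $\Phi_\theta(\gamma,p_\theta(x))$ with $\gamma\in\Gamma_\theta(x)$. Here $\Gamma_\theta(x)$ is the convex hull of the solutions of $\gamma=D(w+M^T\gamma)$ as $D$ ranges over the gates.

An index $0$ on $U,M,w,E,\Phi,g,p$ refers to initialization. Let $\mathcal B$ be the ball $\|\theta-\theta_0\|\le C_1/\delta=C_1s\sqrt m$, with $C_1$ chosen in Section A.3. Suppose that $A,W^l,V^l,v$ initially have norm at most $3\sqrt m$. Then, for $\theta\in\mathcal B$ and any diagonal $0\le D\le I$,
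$$\begin{gathered}
\|U\|/\sqrt m,\ \|M\|,\ \|w\|,\ \|(I-MD)^{-1}\|\lesssim1,\qquad \|E_\theta(p)\|\lesssim\|p\|,\\
\|U-U_0\|/\sqrt m,\ \|M-M_0\|,\ \|w-w_0\|\lesssim s,\qquad \|E_\theta(p)-E_0(p)\|\lesssim s\|p\|.
\end{gathered}$$
The inverse is bounded because $(MD)^L=0$. Induction over the layers also shows that $p_\theta$ is $C$-Lipschitz and that $\|p_\theta(x)-p^0(x)\|\lesssim s$. We use these bounds without comment.

Let $D_x$ and $\gamma_x^0$ be the initial gate and backward vector at $x$, and put
$$b_x=w_0+M_0^T\gamma_x^0,\qquad R_x=(I-M_0D_x)^{-1},\qquad N_x=R_xM_0,\qquad H_x(p)=R_xE_0(p).$$
Write $H_x=H_x(p^0(x))$ and $J_x^0=\Phi_0(\gamma_x^0,p^0(x))$. Let $\bar x_i=x_i$ for $i<n$ and $\bar x_n=x_1$. We write $D_i,R_i,N_i,H_i$ for the objects at $\bar x_i$, and $b=b_{x_1}$.

A tilde on $g,p,\alpha,z$ denotes the difference quotient across the pair; for instance, $\tilde g=(g(x_n)-g(x_1))/\delta$. Set
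$$\Phi_i=J^0_{x_i}\quad(1\le i<n),\qquad \Phi_n=\Phi_0(\gamma^0_{x_1},\tilde p^0).$$
Finally, $\mathcal N$ is a $1/m$-net of the sphere that contains the inputs and has size $O(m^d)$.

### A.1 Initialization

**Lemma A.1.** *With probability $1-O(1/m)$, the following hold at initialization for all $x,x'\in\mathcal N$.*

*$i)$ The norms of $A,W^l,V^l,v$ are at most $3\sqrt m$, and no coordinate of $g^0(x)$ vanishes.*

*$ii)$ In each copy, with the right sides evaluated at $x^Tx'$,*
$$\begin{aligned}
\langle\alpha^l(x),\alpha^l(x')\rangle&=K_l+O_\prec(m^{-1/2}),& 2a^2\langle z^l(x),z^l(x')\rangle&=K_l-K_{l-1}+O_\prec(m^{-1/2}),\\
\langle h^l(x),h^l(x')\rangle/m&=B_{l+1}+O_\prec(m^{-1/4}),& 2\langle\gamma^l(x),\gamma^l(x')\rangle&=a^2P_lB_{l+1}+O_\prec(m^{-1/4}).
\end{aligned}$$

*$iii)$ For every $t\ge m^{-1/2}$, at most $Cmt$ neurons satisfy $|g_j^0(x)|\le t$. Every set $Q$ of neurons satisfies $|Q|\lesssim\sqrt m+(m\|g^0(x)_Q\|)^{2/3}$.*

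*$iv)$ We have $\|\tilde g^0\|_\infty\prec1$, $\|b_x\|_\infty\prec m^{-1/2}$, and $\|H_x\Phi_0(\gamma^0_{x'},p)\|_\infty\prec m^{-1/2}\|p\|$ for all $p$.*

*$v)$ Let $G$ be $N_x$, $H_xH_{x'}^T$ or $H_xH_{x_1}(\tilde p^0)^T$, and let $G^\circ$ be its off-diagonal part. For every $k$, each submatrix of $G^\circ$ with at most $k$ rows and $k$ columns has norm $O_\prec(\sqrt{k/m})$. The diagonal of $N_x$ is zero.*

*Proof.* We use standard concentration inequalities [14, 15]. Each estimate fails with probability below any prescribed power of $1/m$, which permits a union bound over $\mathcal N$. Part $i)$ is standard.

$ii)$ Given the lower layers, $\langle z^l(x),z^l(x')\rangle$ is an average of independent subexponential variables. Its mean is $\frac12\|\alpha\|\|\alpha'\|\kappa_1(\cos\angle(\alpha,\alpha'))$, where $\alpha,\alpha'$ are the inputs to block $l$. Concentration in $V^l$ shows that this block increases $\langle\alpha,\alpha'\rangle$ by $2a^2\langle z^l(x),z^l(x')\rangle+O_\prec(m^{-1/2})$. Since $\kappa_1$ is Lipschitz, the first line follows by induction. Since $\kappa_0$ is $\frac12$-Hölder, Hoeffding's inequality also gives
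$$\tfrac2m\operatorname{tr}(D_x^lD_{x'}^l)=P_l+O_\prec(m^{-1/4}).$$

Up to constant factors, the quantities in the second line are $v^TY_xY_{x'}^Tv/m$, where
$$Y_x=\frac{\partial\alpha^L}{\partial\alpha^l}\qquad\text{or}\qquad Y_x=\frac{\partial\alpha^L}{\partial\alpha^l}\,\frac{V^lD_x^l}{\sqrt m}.$$
These matrices are bounded and do not involve $v$. Take an independent $\zeta\sim N(0,I/m)$. By the Hanson–Wright inequality, both $v^TY_xY_{x'}^Tv/m$ and $\langle Y_x\zeta,Y_{x'}\zeta\rangle$ are within $O_\prec(m^{-1/2})$ of $\operatorname{tr}(Y_xY_{x'}^T)/m$.

Now propagate the two images of $\zeta$ forward. On entering block $l+1$, their inner product is $1$ in the first case and $P_l/2$ in the second, up to $O_\prec(m^{-1/4})$. On entering any block $k>l$, they are bounded linear images of $\zeta$. Their projections onto the span of $\alpha^{k-1}(x)$ and $\alpha^{k-1}(x')$ are therefore $O_\prec(m^{-1/2})$. Once these projections are removed, their images under $W^k$ are conditionally independent of the gates. Concentration in $W^k$ and $V^k$ then shows that block $k$ multiplies the inner product by $1+a^2P_k$, up to an error $O_\prec(m^{-1/4})$.

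$iii)$ Given the lower layers, the count in one layer is binomial with mean $O(mt)$. Apply Chernoff's bound at dyadic values of $t$. If $|Q|\ge2C\sqrt m$, then half of the neurons in $Q$ have $|g_j^0(x)|>|Q|/(2Cm)$. This gives the second claim.

$iv)$ Given the lower layers, $\tilde g_j^0$ is a centered Gaussian of bounded variance. Given all the matrices, the other two vectors are linear in $v$. Their coordinates are centered Gaussians with variances $O(1/m)$ and $O(\|p\|^2/m)$. By (3), the last vector depends on $p$ only through the $4L$ numbers $\langle\alpha^{l-1}(p),\alpha^{l-1}(x)\rangle$ and $\langle z^l,z^l(x)\rangle$, which do not involve $v$. It therefore suffices to consider an orthonormal basis of a space of dimension at most $4L$.

$v)$ Entries between different copies vanish. Within one copy,
$$(H_x(p)\dot\theta)^l=\dot W^l\alpha^{l-1}(p)+W^lY\dot\theta.$$
For the vectors $p$ in question, $Y$ has norm $O(m^{-1/2})$, depends only on the layers below $l$, and acts only on their parameters. The $l$-th row block of $N_x$ is likewise $W^l$ times a matrix of norm $O(m^{-1/2})$ determined by the lower layers. Also, $N_x$ is strictly block triangular.

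Take unit vectors $\eta,\eta'$ with disjoint supports in layers $l,l'$. For the products, we may assume $l\ge l'$ by transposing. The contribution of the parameter block $W^l$ vanishes because the supports are disjoint. In all cases,
$$\eta^TG\eta'=\langle W^{lT}\eta,\chi\rangle,$$
where $\chi$ is independent of the rows of $W^l$ in the support of $\eta$, and $\|\chi\|\lesssim m^{-1/2}$ on the event $i)$. The probability that $i)$ holds and $|\eta^TG\eta'|>t$ is thus at most $2e^{-cmt^2}$.

There are $e^{O(k\log m)}$ choices of supports and of points in $\frac14$-nets of their unit spheres. This proves the claim for disjoint row and column sets. For general sets, use $G^\circ=4\,\mathbb E[\Pi G(I-\Pi)]$, where $\Pi$ is a uniformly random coordinate projection. ∎

We work on this event from now on. By (3) and part $ii)$,
$$\langle J_x^0,\Phi_i\rangle=\phi_i(x)+o(1)\qquad(x\in\mathcal N,\ 1\le i\le n). \tag{4}$$
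For $i=n$, only the forward inner products are differenced. Their errors become $O_\prec(m^{-1/2}/\delta)=O_\prec(s)$, and each $K_l$ is $C^1$ on $[-1,1]$. We also have
$$\Big\|\sum_it_i\Phi_i\Big\|\asymp\|t\|,\qquad \|H_1^T\beta\|\asymp\|\beta\|\qquad\text{for all }t,\beta. \tag{5}$$
The first relation follows from (4) and Lemma 2.2. For the second, the $W^l$ block of $H_1^T\beta$ is $(R_1^T\beta)^l\alpha^{l-1}(x_1)^T$, and $R_1^{-1}$ is bounded.

Finally, if $\beta$ has $O(s^{2/3}m)$ nonzero coordinates, part $iv)$ gives
$$|\langle\Phi_0(\gamma_{x'}^0,p),H_x^T\beta\rangle|\prec s^{1/3}\|p\|\|\beta\|. \tag{6}$$

### A.2 During training

**Lemma A.2.** *Let $\theta\in\mathcal B$, $x\in\mathcal N$ and $\|x'-x\|\lesssim s$. Put $F=\{j:g_j(x')g_j^0(x)\le0\}$ and $\rho=s+|F|/m$. Then $\rho\lesssim s^{2/3}$. For each $\gamma\in\Gamma_\theta(x')$ there is a gate $D$ at $(\theta,x')$ such that*
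$$\gamma=\gamma_x^0+R_x^T(D-D_x)b_x+O_\prec(\rho).$$
*The vector $(D-D_x)b_x$ is supported on $F$ and is $O_\prec(\sqrt\rho)$.*

*Proof.* We have $\|g^0(x)_F\|\le\|g(x')-g^0(x)\|\lesssim s\sqrt m$, so Lemma A.1 $iii)$ bounds $\rho$. The last assertion follows from part $iv)$.

The expansion is affine in $D$, so we may assume that $\gamma$ comes from a single gate $D$. Then
$$(I-DM_0^T)(\gamma-\gamma_x^0)=(D-D_x)b_x+O(s),$$
and hence $\gamma-\gamma_x^0=O_\prec(\sqrt\rho)$. Rearranging gives
$$\gamma-\gamma_x^0=R_x^T\beta+O(s),\qquad \beta=(D-D_x)\big(b_x+M_0^T(\gamma-\gamma_x^0)\big).$$
The vector $\beta$ is supported on $F$ and is $O_\prec(\sqrt\rho)$. By part $v)$, the restriction to $F$ of $M_0^T(\gamma-\gamma_x^0)=N_x^T\beta+O(s)$ is $O_\prec(\rho)$. ∎

In particular, every $J\in\partial f_\theta(x')$ satisfies
$$J=J_x^0+H_x^T(D-D_x)b_x+O_\prec(s^{2/3})=J_x^0+O_\prec(s^{1/3}). \tag{7}$$

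Next define a diagonal matrix $0\le\bar D\le I$ by $\sigma(g(x_n))-\sigma(g(x_1))=\delta\bar D\tilde g$. When $\tilde g_j=0$, take $\bar D_{jj}=\mathbf 1\{g_j(x_1)>0\}$. Let $\bar D^0$ be its initial value.

**Lemma A.3.** *Let $\theta\in\mathcal B$. Let $F$ be the set of $j$ for which $g_j(x_1),g_j(x_n),g_j^0(x_1),g_j^0(x_n)$ do not all have the same strict sign, and put $\rho=s+|F|/m$. Then $\rho\lesssim s^{2/3}$, $\|\tilde p_\theta-\tilde p^0\|\prec\sqrt\rho$, and*
$$\frac{f_\theta(x_n)-f_\theta(x_1)}\delta=\langle\Phi_n,\theta-\theta_0\rangle+b^T(\bar D-\bar D^0)\tilde g^0+O_\prec(\rho^{3/2}\sqrt m).$$

*Proof.* Lemma A.2 bounds $\rho$. Outside $F$ we have $\bar D=\bar D^0=D_1$. Subtracting the equations for $\tilde g$ and $\tilde g^0$ gives
$$(I-M_0\bar D)(\tilde g-\tilde g^0)=M_0(\bar D-\bar D^0)\tilde g^0+O(s\sqrt m),$$
so $\tilde g-\tilde g^0=O_\prec(\sqrt{\rho m})$. Write
$$\chi:=\bar D\tilde g-\bar D^0\tilde g^0=D_1(\tilde g-\tilde g^0)+\psi,\qquad \psi=(\bar D-\bar D^0)\tilde g^0+(\bar D-D_1)(\tilde g-\tilde g^0).$$
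Both vectors are $O_\prec(\sqrt{\rho m})$, and $\psi$ is supported on $F$. This bounds $\tilde p_\theta-\tilde p^0=(0,\chi/\sqrt m)$.

Keeping the first-order term in $\theta-\theta_0$ in the same subtraction gives
$$\tilde g-\tilde g^0=H_{x_1}(\tilde p^0)(\theta-\theta_0)+N_1\psi+O_\prec(s\sqrt{\rho m}).$$
By Lemma A.1 $v)$, this is $O_\prec(\rho\sqrt m)$ on $F$. Hence $\psi=(\bar D-\bar D^0)\tilde g^0+O_\prec(\rho\sqrt m)$, with an error supported on $F$.

Since $f_{\theta_0}=0$, the difference quotient of $f_\theta$ equals
$$(w-w_0)^T\bar D^0\tilde g^0+w_0^T\chi+O_\prec(s\sqrt{\rho m}).$$
Substitute the formulas for $\chi$ and $\tilde g-\tilde g^0$. The result follows from $w_0^TD_1R_1=\gamma_{x_1}^{0T}$, $w_0^T(I+D_1N_1)=b^T$ and $\|b_F\|\prec\sqrt\rho$. ∎

### A.3 Lazy regime

Write $J_i=\Phi_\theta(\gamma_i,p_\theta(x_i))$ along the flow, with $\gamma_i$ measurable in time. Let $\omega=\|\dot\theta\|$. Let $\tilde u=u_1-u_n$ be the part of $y_n-y_1$ that is not yet fitted. Define $\tau(t)\in\mathbb R^n$ by $\tau(0)=0$ and
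$$\dot\tau_1=-\frac{u_1+u_n}n,\qquad \dot\tau_i=-\frac{u_i}n\quad(1<i<n),\qquad \dot\tau_n=\frac{\delta\tilde u}{2n}.$$
Also put
$$\beta=\frac{\tilde u}{2n}(I-D_1M^T)(\gamma_n-\gamma_1).$$
If $g_j(x_1)$ and $g_j(x_n)$ both have the strict sign of $g_j^0(x_1)$, the backward equation gives $\beta_j=0$.

Let $\bar J_1=(J_1+J_n)/2$, $\bar J_i=J_i$ for $1<i<n$, and $\bar J_n=\Phi_\theta(\gamma_n,\tilde p_\theta)$. Then
$$J_n-J_1=\delta\bar J_n+E_\theta(p_\theta(x_1))^T(\gamma_n-\gamma_1).$$
While $\theta\in\mathcal B$, it follows that
$$\dot\theta=\sum_{i<n}\dot\tau_i\bar J_i+\frac{\tilde u}{2n}(J_n-J_1)=\sum_{i\le n}\dot\tau_i\bar J_i+H_1^T\beta+O(s\|\beta\|). \tag{8}$$
Lemmas A.2 and A.3 give $\bar J_i=\Phi_i+O_\prec(s^{1/3})$ and show that $\beta$ has $O(s^{2/3}m)$ nonzero coordinates. By (5) and (6),
$$\omega^2=(1+o(1))\Big(\Big\|\sum_i\dot\tau_i\Phi_i\Big\|^2+\|H_1^T\beta\|^2\Big)\asymp\|\dot\tau\|^2+\|\beta\|^2\gtrsim\delta^2\mathcal L. \tag{9}$$
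For large $m$, these constants do not depend on $C_1$.

Together with (2), this gives $-\frac{d}{dt}\sqrt{\mathcal L}\gtrsim\delta\omega$. The path inside $\mathcal B$ therefore has length at most $C\sqrt{\mathcal L(0)}/\delta$. Choose $C_1$ larger than this constant. The flow then never leaves $\mathcal B$, and
$$\int_t^\infty\omega\lesssim\frac{\sqrt{\mathcal L(t)}}\delta,\qquad \mathcal L(t)\le\mathcal L(0)e^{-c\delta^2t}. \tag{10}$$
So it converges to an interpolating network.

For two arbitrary inputs, apply (7) at their nearest net points. The cross terms in the inner product are $O_\prec(s^{2/3})$ by (6), and so is the product of the two corrections. The leading term is $r+O_\prec(m^{-1/4})$ by Lemma A.1 $ii)$ and the Lipschitz continuity of $r$ (Appendix C). This proves Proposition 3.1. ∎

## B Proof of Theorem 4.1

### B.1 The trained function

Equations (2) and (4)–(9) give $\dot f_t^m(x)=\sum_i\dot\tau_i\phi_i(x)+o(\omega)$ on $\mathcal N$. We integrate and use that $f_t^m$ is $C\sqrt m$-Lipschitz. This gives $f_t^m=\sum_i\tau_i\phi_i+o(1/\delta)$ on the whole sphere.

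The values $f_t^m(X')$ are bounded, and so is $r(X',X')^{-1}$. Solving for $\tau_1,\dots,\tau_{n-1}$ yields
$$f_t^m=\tau_n(t)\phi_X+o(1/\delta),\qquad \|\tau(t)\|_1\le C|\tau_n(t)|+o(1/\delta). \tag{11}$$
Set $\mathcal A=\delta\tau_n(\infty)$. By Lemma 2.2, it remains to bound $\mathcal A$.

Write $\mathcal L=\mathcal L'+\tilde u^2/(4n)$, so that $\mathcal L'\asymp\sum_{i<n}\dot\tau_i^2$. By (7), $J_n-J_1=O_\prec(s^{1/3})$. The first identity in (8) then gives
$$\dot{\mathcal L}'=-\Big\langle\sum_{i<n}\dot\tau_i\bar J_i,\dot\theta\Big\rangle\le-c\mathcal L'+O_\prec(s^{1/3}),$$
and hence
$$\mathcal L'(t)\le Ce^{-ct}+o(1). \tag{12}$$

Let $t_0\le\infty$ be the first zero of $\tilde u$. We have $\tilde u(0)\ge1/\Lambda$ and $|\dot{\tilde u}|\prec s^{1/3}$, so $1/t_0=o(1)$. If $t_0$ is finite, then $\mathcal L(t_0)=o(1)$, and by (10) the rest of the path has length $o(1/\delta)$. Before $t_0$, the function $\tau_n$ increases. Thus
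$$\sup_t\delta\|\tau(t)\|_1\le C\mathcal A+o(1). \tag{13}$$

### B.2 The supply of separating neurons

Let $S_t$ be the set of $j$ for which $g_j(x_i)g_j^0(\bar x_i)\le0$ for some $i$ at some time in $[0,t]$, and let $S=\bigcup_tS_t$. Thus $S_0$ consists of the neurons that initially separate $x_1$ from $x_n$. Lemma A.1 gives $|S_0|\prec\delta m$. Define
$$\operatorname{cap}(Q)=\delta\sum_{j\in Q}|b_j\tilde g_j^0|,\qquad \Omega_j=\max_{i,k}|(H_i\Phi_k)_j|,$$
$$Q_\eta=\Big\{j:\min_i|g_j^0(x_i)|\le\eta s\big(1+\sqrt m\,\Omega_j\big)\Big\}.$$
By Lemma A.1 $iv)$,
$$\operatorname{cap}(Q)\prec|Q|/(sm). \tag{14}$$

**Lemma B.1.** *$i)$ For deterministic $\eta\in(0,1]$, the expectation of $\operatorname{cap}(Q_\eta)$ on the event of Lemma A.1 is $O(\eta)$.*

*$ii)$ With probability $1-o(1)$, we have $\operatorname{cap}(S_0)=2c_*\sqrt m\delta^2+o(1)$ and $\|\Phi_n\|^2=2La^2q_{L-1}+o(1)$.*

*Proof.* $i)$ Enlarge the event by keeping only the bounds on the matrix norms and the bounds $\|\alpha^k(x_i)\|\ge\frac12$. Given the matrices, $\sqrt m\,b_j$ and $\sqrt m(H_i\Phi_k)_j$ are centered Gaussians of bounded variance. By Cauchy–Schwarz,
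$$\mathbb E_v\big[|b_j|\mathbf 1\{j\in Q_\eta\}\big]\lesssim m^{-1/2}\sum_i\exp\big(-c\,g_j^0(x_i)^2/(\eta s)^2\big).$$
Now keep only the conditions on the layers below $j$, and integrate over the incoming weights of $j$. The pair $(g_j^0(x_i),\tilde g_j^0)$ is Gaussian. Both variances are bounded, and the first is bounded below. The expectation of $|\tilde g_j^0|$ times the exponential is therefore $O(\eta s)$. Summing over $j$ gives $O(\delta\sqrt m\,\eta s)=O(\eta)$.

$ii)$ Limits in this part are in probability. Lemma A.1 $ii)$ gives $\|\alpha^l(x_1)\|^2\to q_l$ and $\langle\alpha^l(x_1),\tilde\alpha^l\rangle\to0$. Also $\|\tilde\alpha^0\|\to1$. Summing over layer $l$, and using the symmetry of the rows of $W^l$,
$$\|\tilde z^l\|^2=\frac1m\sum_j\mathbf 1\{g_j^0(x_1)>0\}(\tilde g_j^0)^2+O_\prec(\delta)=\tfrac12\|\tilde\alpha^{l-1}\|^2+o(1).$$
Concentration in $V^l$ and induction give $\|\tilde\alpha^l\|^2\to q_l$. Since $B_{l+1}(1)=q_{L-l}$, formula (3) gives the limit of $\|\Phi_n\|^2$.

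Fix layer $l$ of one copy, so that $b^l=aV^{lT}h^l(x_1)/m$. Let $\Pi$ be the projection onto $z^l(x_1)$. The vector $h^l(x_1)$ depends on $V^l$ only through $V^l\Pi$. On an enlarged probability space we can therefore write
$$(I-\Pi)V^{lT}h^l=\|h^l\|(I-\Pi)Z,$$
where $Z$ is standard Gaussian and independent of $W^l$ and the lower layers. On $S_0$, the entries of $z^l(x_1)/\|z^l(x_1)\|$ are $O_\prec(\delta/\sqrt m)$. The entries of $\Pi Z$ and $\Pi V^{lT}h^l/\|h^l\|$ are thus $O_\prec(\delta)$ there. Hence
$$|b_j|=(1+o(1))\,a\sqrt{q_{L-l}/m}\,\big(|Z_j|+o(1)\big)\qquad(j\in S_0).$$

Condition on the lower layers. The event $j\in S_0$ says that $g_j^0(x_1)$ lies between $0$ and $-\delta\tilde g_j^0$. The two Gaussians have variances tending to $q_{l-1}$ and covariance tending to zero. Therefore
$$\mathbb E\big[|Z_j\tilde g_j^0|\mathbf 1\{j\in S_0\}\big]=(1+o(1))\sqrt{\frac2\pi}\,\frac{\delta q_{l-1}}{\sqrt{2\pi q_{l-1}}}.$$
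The summands are conditionally independent with second moments $O(\delta)$, and $m\delta\to\infty$. By Chebyshev's inequality, this layer contributes $(1+o(1))\frac a\pi\sqrt{q_{L-1}m}\,\delta^2$. There are $2L$ layers in the two copies. ∎

### B.3 Motion of the preactivations

Let $\Sigma_i$ be the diagonal part of $H_iH_1^T$. By (5), $\Sigma_1=\Sigma_n$ has entries of order one. Put
$$\hat\beta(t)=\int_0^t\beta,\qquad \mu_j(t)=\sum_i\int_0^t\big|\dot g_j(x_i)-(\Sigma_i\beta)_j\big|.$$

**Lemma B.2.** *We have $|S|\prec sm$ and $\|\mu(t)_S\|\prec\sqrt s\int_0^t\omega$. If $\eta\ge s^{1/6}$ and $\delta\|\tau\|_1\le\eta$ on $[0,t]$, then*
$$\operatorname{cap}(S_t\setminus S_0)\le\operatorname{cap}(Q_\eta)+o(1).$$

*Proof. Step 1: the equation of motion.* Put $\rho=s+|S|/m$. Let $\psi_i(t)$ be the increment of $\sigma(g(x_i))-D_ig(x_i)$ over $[0,t]$. It is supported on $S$, and
$$|\psi_{ij}|\le|g_j(x_i)-g_j^0(x_i)|,\qquad \|\dot\psi_i\|\lesssim\omega.$$
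Differentiating the forward equation gives
$$\dot g(x_i)=H_i\dot\theta+N_i\dot\psi_i+O(s\omega).$$

We insert (8). Each $\bar J_k$ is one term $\Phi_\theta(\gamma,p)$ or the average of two. Let $p^*=p^0(x_k)$ for $k<n$ and $p^*=\tilde p^0$ for $k=n$. By Lemmas A.2 and A.3, $\|p-p^*\|\prec\sqrt\rho$ and
$$\Phi_\theta(\gamma,p)=\Phi_k+\Phi_0(\gamma^0_{\bar x_k},p-p^*)+H_{\bar x_k}(p^*)^T\beta'+O_\prec(\rho),$$
where $\beta'$ is supported on $S_t$ and is $O_\prec(\sqrt\rho)$. Apply $H_i$ and restrict to $S$. The second term becomes $O_\prec(\rho)$ by Lemma A.1 $iv)$. So does the off-diagonal part of the third, by part $v)$.

Set $\zeta_i=(H_iH_1^T)^\circ\hat\beta+N_i\psi_i$. We have shown that, on $S$,
$$\dot g(x_i)=\Sigma_i\beta+\sum_k\dot\tau_kH_i\Phi_k+\dot\zeta_i+\nu_i+O_\prec(\rho\omega), \tag{15}$$
where $\nu_i$ is supported on $S_t$ and is $O_\prec(\sqrt\rho\,\omega)$. By parts $iv)$ and $v)$, every term after the first is $O_\prec(\sqrt\rho\,\omega)$ on $S$. Minkowski's inequality gives $\|\mu(t)_S\|\prec\sqrt\rho\int_0^t\omega$.

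*Step 2: the size of $S$.* Let $j\in S\setminus S_0$. Before $j$ enters $S_t$, we have $\beta_j=\nu_{ij}=0$. At the entry time, some $g_j(x_i)$ vanishes. Hence $\min_i|g_j^0(x_i)|\le\mu_j(\infty)$. By Lemma A.1 $iii)$ and (10),
$$|S\setminus S_0|\prec\sqrt m+(m\sqrt\rho/\delta)^{2/3}=\sqrt m+m\rho^{1/3}s^{2/3}.$$
Thus $\rho\prec s+\rho^{1/3}s^{2/3}$, which forces $\rho\prec s$. This proves the first two claims.

*Step 3: the integrated force.* Call $j$ *separating* when $g_j(x_1)g_j(x_n)\le0$. At all times, both $g_j(x_1)$ and $g_j(x_n)$ lie within $\mu_j(\infty)+\delta|\tilde g_j^0|$ of $g_j^0(x_1)+(\Sigma_1\hat\beta)_j$. At separating times, therefore,
$$|g_j^0(x_1)+(\Sigma_1\hat\beta)_j|\le\mu_j(\infty)+\delta|\tilde g_j^0|.$$
Up to the first separating time, $\hat\beta_j=0$. Comparing with that time gives $|\hat\beta_j|\lesssim\mu_j(\infty)+\delta|\tilde g_j^0|$ at every separating time.

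At the other times the two gates of $j$ agree. Then $|\beta_j|$ is at most the absolute value of the $j$-th coordinate of
$$\frac{\tilde u}{2n}M^T(\gamma_n-\gamma_1)=N_1^T\beta+O(s\omega),$$
which is $O_\prec(\sqrt s\,\omega)$ on $S$. Integrating from the last separating time gives
$$\sup_t\|\hat\beta(t)\|\prec\sqrt s/\delta+\delta\sqrt{sm}\lesssim\sqrt s/\delta.$$

*Step 4: the entering neurons.* Step 3 and the bound on $\mu$ give $\|\psi_i\|\prec\sqrt s/\delta$. Lemma A.1 $v)$ then gives $\|(\zeta_i)_S\|\prec s/\delta$ at all times. Since $\zeta_i(0)=0$,
$$\sum_{j\in S}\sup_t\zeta_{ij}(t)^2\le2\int_0^\infty\|(\zeta_i)_S\|\,\|(\dot\zeta_i)_S\|\prec s^{3/2}/\delta^2.$$
Integrate (15) up to the entry time $t_j$ of a neuron $j\in S\setminus S_0$. We obtain
$$\min_i|g_j^0(x_i)|\le\max_i\Big|\sum_k\tau_k(t_j)(H_i\Phi_k)_j\Big|+\mu'_j,\qquad \|\mu'\|\prec s^{3/4}/\delta. \tag{16}$$
Since $\delta^{-2}=s^2m$, only $O_\prec(s^{7/6}m)$ neurons have $\mu'_j>s^{7/6}$. Their capacity is $o(1)$ by (14). Under the hypothesis on $\tau$, every other element of $S_t\setminus S_0$ lies in $Q_\eta$. ∎

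### B.4 The critical width

Define the unused reserve of the initially separating neurons by
$$\operatorname{res}(t)=\delta\sum_{j\in S_0}|b_j\tilde g_j^0|\,\big|\bar D_{jj}-\mathbf 1\{b_j\tilde g_j^0>0\}\big|\ \ge0.$$
Corresponding neurons of the two copies have the same $\tilde g_j^0$ and $\bar D_{jj}^0$, and opposite $b_j$. Hence
$$\delta\sum_{j\in S_0}b_j\tilde g_j^0(\bar D_{jj}-\bar D_{jj}^0)=\tfrac12\operatorname{cap}(S_0)-\operatorname{res}(t).$$
By (6) and (8), $\langle\Phi_n,\theta_t-\theta_0\rangle=\sum_i\tau_i\langle\Phi_n,\Phi_i\rangle+o(1/\delta)$. Apply Lemma A.3, where now $\rho\prec s$. On the event of Lemma B.1 $ii)$ we obtain
$$\tilde u(t)=y_n-y_1-c_*\sqrt m\delta^2+\operatorname{res}(t)-\delta\sum_i\tau_i(t)\langle\Phi_n,\Phi_i\rangle+O\big(\operatorname{cap}(S_t\setminus S_0)\big)+o(1). \tag{17}$$

**Lower bound.** Put $\eta=c\epsilon\Delta$ with a small constant $c$. If $\eta<s^{1/6}$ or $\sup_t\delta\|\tau\|_1>\eta$, the lower bound on $\mathcal A$ follows from (13). Otherwise, Lemma B.2 applies at all times. Outside an event of probability $\epsilon$, Markov's inequality gives $\operatorname{cap}(Q_\eta)\le C\eta/\epsilon$. Letting $t\to\infty$ in (17) then yields
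$$\Delta\le C\eta/\epsilon+o(1)\le\Delta/2+o(1).$$
So $\Delta=o(1)$, and the lower bound again follows from (13).

**Upper bound.** Let $T=\delta^{-5/4}$. By (2) and Cauchy–Schwarz, $\int_0^T\omega\lesssim\delta^{-5/8}$. In view of (9) and (10), it suffices to prove
$$\sqrt{4n\mathcal L(T)}\le\Delta+o(1). \tag{18}$$
This holds if $t_0\le T$, so assume that $\tilde u>0$ on $[0,T]$. On this interval, Lemma B.2 applies with $\eta=s^{1/6}$. Lemma A.1 gives $|Q_\eta|\prec s^{7/6}m$, so $\operatorname{cap}(S_T\setminus S_0)=o(1)$. By (17),
$$0<\tilde u(t)\le\Delta+\operatorname{res}(t)+o(1)\qquad(t\le T).$$
By (12) and the monotonicity of $\mathcal L$, it is enough to find $t\in[T/2,T]$ with $\tilde u(t)\operatorname{res}(t)=o(1)$.

If $\sqrt m\delta^2\le1/\log m$, then $\operatorname{res}\le\operatorname{cap}(S_0)=o(1)$ and we are done. Otherwise $s\prec\delta$, and each neuron has capacity $O_\prec(\delta^3)$. By Lemma A.2,
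$$\beta=\frac{\tilde u}{2n}\big(D^{(n)}-D^{(1)}\big)b+O_\prec(\delta), \tag{19}$$
where $D^{(1)}$ and $D^{(n)}$ are current gates at $x_1$ and $x_n$. We discard three subsets of $S_0$, each of capacity $o(1)$.

1. Discard $j$ if $\min(|g_j^0(x_1)|,|g_j^0(x_n)|)\le\delta^{17/16}$. By Lemma A.1 $iii)$, these neurons have capacity $O_\prec(\delta^{1/16})$.
2. Discard $j$ if $\mu_j(T)>\delta^{9/8}$. Since $\|\mu(T)_S\|\prec\delta^{-1/8}$, these neurons have capacity $O_\prec(\delta^{1/2})$.
3. For each remaining $j$, we have $\delta|\tilde g_j-\tilde g_j^0|\le\mu_j(T)<\delta|\tilde g_j^0|$. So $\tilde g_j$ keeps its sign on $[0,T]$, and $(D^{(n)}-D^{(1)})_{jj}$ has that sign or vanishes. By (19), the negative parts of $\operatorname{sgn}(b_j\tilde g_j^0)\beta_j$ form a vector of norm $O_\prec(\delta)$. Its integral over $[0,T]$ is $O_\prec(\delta^{-1/4})$. Discard $j$ if its coordinate in this integral exceeds $\delta^{9/8}$. These neurons have capacity $O_\prec(\delta^{1/4})$.

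Consider a retained neuron with $b_j\tilde g_j^0>0$. Throughout $[0,T]$,
$$\max\big(g_j(x_1),g_j(x_n)\big)\ge\delta^{17/16}-C\delta^{9/8}>0.$$
Either $\bar D_{jj}=1$, and the neuron contributes nothing to the reserve, or its two preactivations have strictly opposite signs. In the latter case $|(D^{(n)}-D^{(1)})_{jj}|=1$. The case $b_j\tilde g_j^0<0$ is symmetric. By Cauchy–Schwarz,
$$\operatorname{res}(t)\le\delta\|\tilde g^0_{S_0}\|\,\big\|(D^{(n)}-D^{(1)})b\big\|+o(1).$$
Here $\delta\|\tilde g^0_{S_0}\|\prec\delta\sqrt{\delta m}\lesssim\delta^{-1/2}$. By (9) and (19),
$$\tilde u(t)\operatorname{res}(t)\le O_\prec\big(\delta^{-1/2}(\omega+\delta)\big)+o(1).$$
By (2), the times in $[T/2,T]$ with $\omega\lesssim T^{-1/2}=\delta^{5/8}$ have positive measure. At such times the right side is $o(1)$. This proves (18).

**Two samples.** Let $n=2$. Since $\phi_2(x_1)=0$, the derivation of (11) gives $\tau_1=o(1/\delta)$, and (4) gives $\langle\Phi_1,\Phi_2\rangle=o(1)$.

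By Lemma A.1 $ii)$, the inner products $\langle\tilde\alpha^l,\alpha^l(x_1)\rangle$ and $\langle\tilde z^l,z^l(x_1)\rangle$ are $O_\prec(s)$. So (3) gives $\|H_1\Phi_2\|\prec s$, and the term $k=2$ in (16) can be absorbed into $\mu'$. The conclusion of Lemma B.2 then holds at all times with a deterministic $\eta=o(1)$. By Lemma B.1 $i)$, $\operatorname{cap}(S\setminus S_0)=o(1)$ with probability $1-o(1)$. Now (13) and (17) give
$$\mathcal A\|\Phi_2\|^2\ge\Delta-o(1).$$

Conversely, $\mathcal L=\dot\tau_1^2/2+2\dot\tau_2^2/\delta^2$. So (9) gives both
$$\omega\ge(1-o(1))\|\Phi_2\|\,|\dot\tau_2|\qquad\text{and}\qquad\omega\ge(1-o(1))\|\Phi_2\|\,\delta\sqrt{\mathcal L/2}.$$
Multiplying them and using (2), we get
$$-\frac{d}{dt}\sqrt{8\mathcal L}\ge(1-o(1))\,\delta\|\Phi_2\|^2|\dot\tau_2|.$$
Integrate over $[T,\infty)$ and use (18) together with $\delta\tau_2(T)=o(1)$. This gives $\mathcal A\|\Phi_2\|^2\le\Delta+o(1)$. Lemma B.1 $ii)$ completes the proof. ∎

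## C Proofs in Section 2 and Section 4.2

**Regularity of the kernels.** Let $\vartheta_l=\arccos(K_l/q_l)$, so that $\vartheta_0$ is the angle between the inputs. The recursion for $K_l$ reads
$$2\sin^2\frac{\vartheta_l}2=1-\cos\vartheta_{l-1}-\frac{a^2}{\pi(1+a^2)}\big(\sin\vartheta_{l-1}-\vartheta_{l-1}\cos\vartheta_{l-1}\big).$$
The right side is analytic, lies in $(0,2)$ for $\vartheta_{l-1}\in(0,\pi]$, and equals $\vartheta_{l-1}^2/2+O(\vartheta_{l-1}^3)$ near zero. So each $\vartheta_l$ is smooth in $\vartheta_0\in[0,\pi]$, with $\vartheta_l=\vartheta_0+O(\vartheta_0^2)$.

Moreover, $P_l=1-\vartheta_{l-1}/\pi$. Since $\kappa_1'=\kappa_0$, we also have $K_l'=(1+a^2P_l)K_{l-1}'$. Thus $r$ and $r_1$ are smooth functions of the angle, and hence Lipschitz on the sphere. Also $r_1(1)>0$, and $r$ has a strictly negative derivative in the angle at zero.

**Proof of Lemma 2.1.** By [3, Section 4], for $L\ge2$ the eigenvalue of $r$ on spherical harmonics of degree $k$ is of order $(k+1)^{-d}$. Its reproducing kernel Hilbert space $\mathcal H$ is therefore $H^{d/2}(\mathbb S^{d-1})$, with an equivalent norm.

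Suppose that a subset $I$ of the inputs is at distance at least $\ell$ from the others. Take a smooth function $\chi$ that equals $1$ near zero and vanishes on $[1,\infty)$, and put
$$h=1-\prod_{i\in I}\big(1-\chi(\|\cdot-x_i\|/\ell)\big).$$
Then $h$ is $1$ on $I$ and $0$ on the other inputs. Its support has measure $O(\ell^{d-1})$, and its $k$-th derivatives are $O(\ell^{-k})$. Hence
$$\|h\|_{\mathcal H}^2\lesssim\|h\|_{L^2}\|h\|_{H^d}\lesssim1/\ell.$$
Taking singletons gives $t^Tr(X,X)t\gtrsim\|t\|^2\min_{i\ne j}\|x_i-x_j\|$. The matching upper bound on $\lambda_0$ follows by testing the closest pair and using that $r$ is Lipschitz.

Take a minimum spanning tree of the inputs, rooted at $x_1$. For an edge $k$ of length $\ell_k$, let $\partial_k$ be evaluation at the child minus evaluation at the parent. Let $\partial_0$ be evaluation at $x_1$, with $\ell_0=1$. Removing edge $k$ leaves two components at distance at least $\ell_k$. The construction above, together with $h_0=1$, therefore gives functions with
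$$\partial_{k'}h_k=\mathbf 1\{k=k'\},\qquad \|h_k\|_{\mathcal H}^2\lesssim1/\ell_k.$$
By Cauchy–Schwarz, the Gram matrix $G$ of the functionals $\partial_k$ satisfies $G\succeq c\operatorname{diag}(\ell_k)$. In particular, $\det G\gtrsim\prod_k\ell_k$.

Since $r$ is Lipschitz, row $k$ of $G$ and the number $\partial_kr(\cdot,x)$ are $O(\ell_k)$. By Cramer's rule, $G^{-1}(\partial_kr(\cdot,x))_k$ is bounded. Returning to point evaluations gives $\|r(X,X)^{-1}r(X,x)\|\le C$. The lemma follows because $\|I-e^{-r(X,X)t/n}\|\le1$. ∎

**Proof of Lemma 2.2.** For $i<n$, the function $\phi_i$ is smooth away from $\pm x_i$ and is not differentiable at $x_i$. The function $\phi_n$ is nonzero. It is differentiable everywhere, because its linear factor vanishes at $\pm x_1$. Since $x_i\ne\pm x_j$ for $i<j<n$, the $n$ functions are linearly independent. They depend continuously on $(X',e)$, which ranges over a compact set. This gives uniform constants. ∎

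**Proof of Theorem 4.2.** The statement about RNTK regression follows from Lemma 2.1.

For the network, choose $\Lambda\ge\max(2,c_*^{-2})$ so large that $x_1,\dots,x_{n-1}$ satisfy the separation condition with positive probability. Given any inputs, the labels satisfy $\max_i|y_i|\le\Lambda$ and $y_n-y_1\ge1$ with probability at least $c$. The distance $\delta$ is independent of $X'$ and has density of order $\delta^{d-2}$ near zero. Put
$$\delta_-=m^{-1/2}(\log m)^{C_0/2},\qquad \delta_+=(2c_*\sqrt m)^{-1/2}.$$
For such data with $\delta\in[\delta_-,\delta_+]$, Assumption 1 holds and $\Delta\ge\frac12$. Theorem 4.1 with $\epsilon=\frac12$ then gives $\mathcal E(f_\infty^m)\ge c\delta^{-2}$ with conditional probability at least $\frac14$. Hence
$$\mathbb E\Big[\liminf_{t\to\infty}\mathcal E(f_t^m)^p\Big]\ge c_p\int_{\delta_-}^{\delta_+}\delta^{\,d-2-2p}\,\mathrm d\delta.$$
The integral is of order $\log m$ when $2p=d-1$, and of order $\delta_-^{\,d-1-2p}$ when $2p>d-1$. ∎
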